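# Rewarding Accuracy without Labels: the Sample Complexity of Hypothesis Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server without labels must score each contributed classifier against the other contributions. We determine how many unlabeled examples it needs to make an agent's best response $\varepsilon$-optimal in accuracy. Suppose there are $L\ge3$ classes with an unknown prior, and $m\ge3$ conditionally independent peers, each correct on every class with probability at least $(1+\gamma)/2$. As $\varepsilon\to0$, the answer is $L\log(1/\varepsilon)/(m\kappa(\gamma))$ up to absolute constants. Here $\kappa$ is the exponent in Zolotarev's rational approximation problem, so weak peers cost only a factor $\log(1/\gamma)$. We then classify all compact semialgebraic descriptions of the server's knowledge in which three peers have invertible confusion matrices. Exactly four regimes occur, and a relabeling criterion decides among them. The logarithmic dependence on $\varepsilon$ can also be attained with bounded payments on the scale of accuracy, which yields a market and a robustness guarantee.

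## 1 Introduction

Federated learning asks users to contribute trained models, and a server that pays for these models would like to pay for accuracy. Liu and Wei [1] formulated this as *hypothesis elicitation*. For a server without labels, they score one hypothesis against another using the Correlated Agreement (CA) mechanism. They prove that CA rewards accuracy for two equally likely classes and conditionally independent hypotheses, and they leave more general conditions open.

With more classes CA can prefer a less accurate classifier (Section 2.1). The server could estimate accuracy from the agreement statistics instead, but an estimate with error $\varepsilon$ takes on the order of $1/\varepsilon^2$ examples. An incentive is a weaker requirement, because only the expected payment matters. This leads to our question: *how much unlabeled data does it take, with the best possible score, to make accurate hypotheses the most profitable ones?* We answer it in two settings.

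**With a known margin.** The server knows only that each of $m$ peers has accuracy at least $(1+\gamma)/2$ on each class. Our main result, Theorem 2, gives upper and lower bounds that match in $\varepsilon$, $L$, $m$ and $\gamma$. They are within a factor 36, and their ratio tends to one for many accurate peers and even $L$.

**With general knowledge.** The server may also know the class prior, the form of a peer's noise, or other polynomial constraints. Theorem 3 shows that one of four things happens. A finite sample elicits the Bayes classifier exactly; or a fixed sample size achieves every positive error but none achieves zero; or $\Theta(\log(1/\varepsilon))$ examples are needed; or no amount of data suffices.

We also treat bounded payments, markets and adversarial peers. The proofs are in the Appendix.

### 1.1 Related works

**Information elicitation.** CA comes from [2, 3], and [4] develops its use in federated learning. Kong's determinant mechanism [5] is dominantly truthful with $2L$ tasks, and [6, 7] prove matching lower bounds using the polynomial form of expected payments. These results concern agents who garble a given signal. They do not rank classifiers by accuracy. Frongillo, Kash and Monroe [8] show that standard mechanisms give little control over how a rich signal is turned into a label. Zheng, Yu and Chen [9] characterize elicitability by payments that score each report separately. Surrogate scoring rules [10] are closest to our aim. For binary outcomes they recover a verified score in the limit, by estimating the peers' error rates.

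**Evaluation without labels.** We use the model of Dawid and Skene [11]. Accuracy can be estimated in it up to a permutation of the labels [12, 13], and [14] studies the algebraic solution for three binary classifiers.

Several of our tools are borrowed. Algorithm 1 uses determinants as in [5], and Lemma 1 uses the matrix identities of spectral learning [15]. Using rational approximation when a positive factor is irrelevant goes back to [16]. One step in Theorem 2 is an elementary relative of Brion's theorem on the Foulkes–Howe map [17]. Theorem 4 combines Taylor bias correction [18] with the principle that analytic functions of a distribution can be simulated exponentially fast [19].

## 2 Formulation

An example $X$ has a label $Y\in[L]$ with prior $p$. We score one agent against peer hypotheses $g_1,\dots,g_m$. Throughout, $L\ge3$ and $m\ge3$.

The agent has a *view* of the example, which is a random variable with finitely many values. She may report any randomized map $f$ from her view to $[L]$. We assume that her view and $g_1(X),\dots,g_m(X)$ are independent given $Y$. Define
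$$T_j[k,y]=\mathbb P(g_j=k\mid Y=y),\qquad F[k,y]=\mathbb P(f=k\mid Y=y),\qquad C=F\operatorname{diag}(p).$$
Her accuracy is $\operatorname{acc}=\operatorname{tr}C$. The *environment* is $\theta=(p,T_1,\dots,T_m)$. It is *regular* if $p>0$ and $T_1,T_2,T_3$ are invertible. The server knows a set $\mathcal E$ of regular environments that contains $\theta$.

An *$N$-sample score* $S$ is any real function of the predictions of $f,g_1,\dots,g_m$ on $N$ independent unlabeled examples. The predictions on one example have law
$$P(k,k_1,\dots,k_m)=\sum_yC[k,y]\prod_jT_j[k_j,y].\tag{1}$$
Write $U(\theta,F)=\mathbb E[S]$. The functions $U$ that arise are exactly the polynomials of degree at most $N$ in $P$, since a monomial is estimated by using one example for each factor.

**Definition 1.** $S$ is *$\varepsilon$-truthful* on $\mathcal E$ if, for every $\theta\in\mathcal E$ and every view, every hypothesis maximizing $U$ has accuracy within $\varepsilon$ of the Bayes classifier for that view. Let $N_{\mathcal E}(\varepsilon)\le\infty$ be the least sample size of such a score.

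We say that $S$ *rewards accuracy up to $\varepsilon$* if, in every $\theta\in\mathcal E$, a hypothesis earns strictly more than any other whose accuracy is lower by more than $\varepsilon$. This implies $\varepsilon$-truthfulness, and it also covers an agent confined to a hypothesis class. All our upper bounds have this stronger property. Our lower bounds assume only Definition 1.

### 2.1 Peer prediction

With the identity sign matrix, CA pays for agreement with a peer on one example and subtracts agreement across two different examples. The truthfulness proof in [1] treats a deviation as a random relabeling of the agent's own predictions. An agent who submits a classifier can also move its decision boundary.

At a view with posterior $q$, CA favors the largest coordinate of $T_1(q-p)$, while the Bayes classifier picks the largest coordinate of $q$. For example, let $p$ be uniform on three classes. Let the peer recognize class 1 perfectly and exchange classes 2 and 3 with probability $1/4$. At $q=(0.45,0.55,0)$ we have $T_1q=(0.45,0.4125,0.1375)$ and $T_1p=p$, so CA favors the less likely label.

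### 2.2 Relabeling the ground truth

For a permutation $\sigma$ of $[L]$, put $p^\sigma_y=p_{\sigma(y)}$, and put $A^\sigma[k,y]=A[k,\sigma(y)]$ for any matrix $A$. This defines $\theta^\sigma$ and $F^\sigma$. Relabeling leaves (1) unchanged, so every expected score is *invariant*: $U(\theta^\sigma,F^\sigma)=U(\theta,F)$. Up to a positive factor, this is the only restriction.

**Lemma 1.** For every invariant polynomial $H(\theta,F)$ there is a polynomial $c$ in the joint law of the peers, positive at every regular environment, such that $cH$ agrees on regular environments with a polynomial in $P$.

We apply the lemma to
$$H_w(\theta,F)=\sum_\sigma w(\theta^\sigma)\operatorname{acc}(\theta^\sigma,F^\sigma),$$
where $w$ is a polynomial. Suppose that
$$w(\theta)>0\quad\text{and}\quad|w(\theta^\sigma)|\le\rho\,w(\theta)\qquad(\theta\in\mathcal E,\ \sigma\ne\mathrm{id}).\tag{2}$$
Then $|H_w/w-\operatorname{acc}|\le L!\rho$ on $\mathcal E$, so the resulting score rewards accuracy up to $2L!\rho$.

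## 3 Elicitation with a known margin

For $0<\gamma<1$, let $\mathcal E_\gamma$ consist of all environments with $p>0$ and $T_j[y,y]\ge(1+\gamma)/2$ for all $j,y$. Diagonal dominance gives $\det T_j>0$, so these environments are regular.

### 3.1 A warm-up case: chained agreement

Two peers can force several examples to share a true label, in the sense that all other cases cancel in expectation. The remaining peers then vote on that label many times. Let $\operatorname{sgn}(k_1,\dots,k_L)$ be the sign of the sequence if it is a permutation, and zero otherwise.

> **Algorithm 1: Chained Agreement**
>
> 1. Draw examples $x_0,\dots,x_n$ and tuples $z_1,\dots,z_n$ of $L-1$ examples each.
> 2. For $s=1,\dots,n$, set $\Lambda_s=\operatorname{sgn}\big(g_1(x_{s-1}),g_1(z_s)\big)\operatorname{sgn}\big(g_2(x_s),g_2(z_s)\big)$.
> 3. Let $\hat y$ be the plurality of the votes $g_j(x_s)$ with $j\ge3$ and $0\le s\le n$.
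> 4. Pay $\Lambda_1\cdots\Lambda_n\,\mathbf 1(f(x_0)=\hat y)$.

**Theorem 1.** Algorithm 1 uses $nL+1$ examples. On $\mathcal E_\gamma$ it rewards accuracy up to $2(1-\gamma^2)^{(n+1)(m-2)/2}$.

### 3.2 The optimal number of examples

For weak peers, Theorem 1 costs the factor $1/\gamma^2$ that one expects from voting. The true cost is much smaller. Let $K$ be the complete elliptic integral of the first kind as a function of the modulus, and set
$$\kappa(\gamma)=\frac{2\pi K(\gamma)}{K(\sqrt{1-\gamma^2})}.$$
Then $\kappa\sim\pi^2/\log(4/\gamma)$ as $\gamma\to0$, and $\kappa\sim2\log\frac{1+\gamma}{1-\gamma}$ as $\gamma\to1$.

**Theorem 2.** Fix $L\ge3$, $m\ge3$ and $0<\gamma<1$. As $\varepsilon\to0$,
$$\frac{2\lfloor L/2\rfloor}{(m+1)\kappa(\gamma)}-o(1)\ \le\ \frac{N_{\mathcal E_\gamma}(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \frac{L}{m-2}\min\left\{\frac6{\kappa(\gamma)},\ \frac1{2\log\frac{1+\gamma}{1-\gamma}}\right\}+o(1).$$

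For $\gamma\ge1/2$, Algorithm 1 is therefore optimal up to an absolute constant. For $\gamma\le1/2$, the optimal order is $(L/m)\log(1/\gamma)\log(1/\varepsilon)$.

**Why no score can do better.** An expected score may be nonlinear in $C$, and its scale may vary with $\theta$. We control its gradient. Let $\mathcal Z$ be the space of $L\times L$ matrices with zero column sums, with the Frobenius norm. Let $G(\theta,F)\in\mathcal Z$ be the gradient of $U$ with respect to $C$ at fixed $\theta$. The gradient of accuracy is $\bar I=I-J/L$, where $J$ is the all-ones matrix.

Call $F$ *$\beta$-decisive* if all entries of $C$ are at least $\beta$ and $C[k,k]\ge C[k,y]+\beta$ for $y\ne k$. Write $\|\cdot\|_B$ for the root mean square over a set $B$.

**Lemma 2.** Let an $N$-sample score be $\varepsilon$-truthful at $\theta$. Let $B$ be a ball of radius $\beta$ in the space of matrices with unit column sums, all of whose members are $\beta$-decisive. Then, for a constant $A$ depending only on $L$,
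$$\|\operatorname{dist}(G,\mathbb R\bar I)\|_B\le(N/\beta)^A\,\varepsilon\,\|G\|_B .$$

So $G$ is nearly parallel to $\bar I$ in admissible environments, and nearly parallel to a different matrix after relabeling. A polynomial of low degree cannot make this turn accurately.

## 4 Elicitation with general knowledge

Now let $\mathcal E$ be a compact semialgebraic set of regular environments. Call it *identifiable* if $\theta^\sigma\notin\mathcal E$ whenever $\theta\in\mathcal E$ and $\sigma\ne\mathrm{id}$. Let $\overline{\mathcal E}$ be its Zariski closure, the set of real solutions of all polynomial equations that hold on $\mathcal E$. Define
$$\mathcal E'=\{\theta\in\mathcal E:\ \theta^\sigma\in\overline{\mathcal E}\text{ for some }\sigma\ne\mathrm{id}\}.$$
The sets $\mathcal E\supseteq\mathcal E'\supseteq\mathcal E''\supseteq\cdots$ are compact and semialgebraic. Their Zariski closures stabilize by Hilbert's basis theorem, and hence so do the sets. We call the final set the *core*.

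**Theorem 3.** Exactly one of the following cases occurs.

1. $\mathcal E'$ is empty. Then $N_{\mathcal E}(0)<\infty$, and some score has expectation $c(\theta)\operatorname{acc}$ on $\mathcal E$ with $c(\theta)>0$.
2. $\mathcal E'$ is nonempty and the core is empty. Then $N_{\mathcal E}(0)=\infty$, but $\sup_{\varepsilon>0}N_{\mathcal E}(\varepsilon)<\infty$.
3. The core is nonempty and $\mathcal E$ is identifiable. Then $N_{\mathcal E}(\varepsilon)=\Theta(\log(1/\varepsilon))$.
4. $\mathcal E$ is not identifiable. Then $N_{\mathcal E}(\varepsilon)=\infty$ for all small $\varepsilon$.

**Which knowledge helps.** Start from $\mathcal E_\gamma$ with a small positive lower bound on the prior, and add one piece of information.

- *The prior is known and has distinct entries.* Every nontrivial relabeling changes it, so we are in case 1.
- *The prior is known and has two equal entries.* Exchanging them preserves $\overline{\mathcal E}$, so we are in case 3. Thus the uniform prior, which makes binary CA work, is among the hard priors for $L\ge3$.
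- *One peer has uniform label noise of unknown rate.* Then $T_1-J/L$ is a nonzero multiple of $\bar I$. Every nontrivial relabeling destroys this property, so we are in case 1 even with an unknown prior.
- *The prior is $(2s,s,1-3s)$ for some $s\in[0.27,0.30]$.* Only $s=2/7$ has a nontrivial relabeling satisfying $p_1=2p_2$. That prior has distinct entries, so $\mathcal E''$ is empty and we are in case 2.

### 4.1 Bounded payments and a market

Like the usual definitions of truthfulness, Definition 1 ignores the scale of payments. The scores above multiply accuracy by a factor that can be exponentially small in $N$. The logarithmic dependence on $\varepsilon$ survives without this freedom.

**Theorem 4.** Let $\mathcal E$ be a compact identifiable set of regular environments. There are constants $c,A>0$ such that, for all large $N$, some $N$-sample score with values in $[-1,2]$ has the following property. If the law of $(Y,f,g_1,\dots,g_m)$ is within total variation distance $\delta$ of a law obeying our model with $\theta\in\mathcal E$, then
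$$|\mathbb E[S]-\operatorname{acc}(f)|\le e^{-cN}+A\delta .$$

Following [1], pay the $t$-th contributor $S(f_t)-S(f_{t-1})$, with the examples and the reference peers fixed. The net payout is at most 3 for any number of contributors. When $\delta=0$, each expected payment is within $2e^{-cN}$ of the gain in accuracy.

### 4.2 Robust elicitation

Suppose each of the $m$ references is drawn afresh for every example from its own pool. Suppose the honest members obey the model, and a fraction $\nu$ of each pool reports arbitrary hypotheses. Then Theorem 4 applies with $\delta\le m\nu$. The adversaries may collude and may use the agent's features.

## 5 Concluding remarks

Under conditional independence, the cost of rewarding accuracy is governed by how well polynomials can separate an environment from its relabelings. This gives the optimal order of the sample size under a margin, and a classification under general knowledge.

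Theorem 2 is asymptotic in $\varepsilon$ and leaves a constant-factor gap. We have not found the optimal dependence on $L$, $m$ and $\gamma$ for the normalized payments of Theorem 4. Our guarantees concern an agent whose peers lie in or near $\mathcal E$, so they do not exclude equilibria in which everyone colludes.

## Appendix

### A. Proofs

We use four known facts. Facts F1, F2 and F4 also hold for polynomials with values in a Hilbert space, by applying linear functionals.

**F1 (Markov, Kellogg [20]).** If a polynomial of degree $d$ is bounded by $M$ on a Euclidean ball of radius $r$, its derivatives in unit directions are bounded there by $d^2M/r$.

**F2 (Chebyshev).** Fix the number of variables, and consider balls and boxes of fixed size in a fixed bounded region. For a polynomial of degree at most $d$, its largest coefficient, its maximum on any such set, and its root mean square on any such set agree up to factors $e^{O(d)}$.

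**F3 (Zolotarev; see [21, Section 3]).** Let $Z_n(\gamma)$ be the infimum of $\max_{[\gamma,1]}|r|/\min_{[-1,-\gamma]}|r|$ over ratios $r$ of polynomials of degree at most $n$. Then
$$e^{-n\kappa(\gamma)}\le Z_n(\gamma)\le4e^{-n\kappa(\gamma)}.$$
Moreover, there are $\xi_1,\dots,\xi_n\in[\gamma,1]$ with $\prod_i|u-\xi_i|/(u+\xi_i)\le\sqrt{Z_n(\gamma)}$ for all $u\in[\gamma,1]$.

**F4 (Sadullaev [22]).** Let $Q,Q'$ be compact subsets of an irreducible complex algebraic variety, with $Q$ not pluripolar in it. There is a constant $A$ with $\max_{Q'}|h|\le A^{\deg h}\max_Q|h|$ for every polynomial $h$.

The same inequality holds when $Q$ is compact and semialgebraic and $Q'$ is a compact subset of $\overline Q$. Indeed, $Q$ meets each irreducible component of $\overline Q$ in a Zariski dense semialgebraic set, so it contains an open piece of that component's nonsingular real locus. Such a piece is not pluripolar in the complexification, and we apply F4 to each component.

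We also record some properties of $G$. Let $y_s$ be the label of the $s$-th example $x_s$. By the product rule, $G$ is the projection onto $\mathcal Z$ of the matrix
$$\sum_{s=1}^N\mathbb E[S\mid f(x_s)=k,\ y_s=y].\tag{3}$$
It is a polynomial of degree $O(N)$ in $(\theta,F)$ and of degree less than $N$ in $F$. Invariance gives
$$G(\theta^\sigma,F^\sigma)=G(\theta,F)^\sigma.\tag{4}$$
If $S$ is $\varepsilon$-truthful at $\theta$ with $\varepsilon<1$, then $G(\theta,\cdot)\not\equiv0$. Otherwise an agent whose view is $Y$ would have a best response of accuracy zero.

Finally, $\bar I$ and $\bar I^\sigma$ are not parallel for $\sigma\ne\mathrm{id}$. They are distinct and have equal norms, and $\bar I^\sigma=-\bar I$ would give $I+I^\sigma=2J/L$, which is impossible for $L\ge3$. Hence there is $c_L\in(0,1)$ with
$$\operatorname{dist}(W,\mathbb R\bar I)+\operatorname{dist}(W,\mathbb R\bar I^\sigma)\ge c_L|W|\qquad(W\in\mathcal Z,\ \sigma\ne\mathrm{id}).\tag{5}$$

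### Proof for Lemma 1

Let $\mathcal O$ be the ring of quotients of a polynomial in $P$ by a polynomial in the peers' law that is positive on regular environments. Let $\mathcal O_0$ be the subring whose numerators also involve only the peers' law. An element of $\mathcal O_0$ with no zero on regular environments is invertible in $\mathcal O_0$, because $b/a=ab/a^2$. We must show that $H\in\mathcal O$.

Put $D=\operatorname{diag}(p)$, and put $A(\xi)=T_1\operatorname{diag}(\xi)T_1^{-1}$ for a vector $\xi$. For distinct $i,j\in\{1,2,3\}$, the joint law of $(g_i,g_j)$ is $M_{ij}=T_iDT_j^\top$. It is invertible over $\mathcal O_0$.

Take a third hypothesis, either the agent's or a peer's, and let $\xi$ be row $k$ of its confusion matrix. The probabilities that it predicts $k$ and that $(g_i,g_j)$ takes given values form the matrix $T_i\operatorname{diag}(\xi)DT_j^\top$. Multiplying on the right by $M_{ij}^{-1}$ gives $T_i\operatorname{diag}(\xi)T_i^{-1}$.

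We can choose $i=1$ unless the third hypothesis is $g_1$. In that case choose $(i,j)=(2,3)$ and conjugate by $M_{13}M_{23}^{-1}=T_1T_2^{-1}$. Thus $A(\xi)$ has entries in $\mathcal O$ for every row of $F$, and in $\mathcal O_0$ for every row of every $T_j$.

Next, $(T_1T_2^\top)[k,l]=\operatorname{tr}\big(A(T_1[k,\cdot])A(T_2[l,\cdot])\big)\in\mathcal O_0$. So $A(p)=M_{12}(T_1T_2^\top)^{-1}$ has entries in $\mathcal O_0$ too.

Traces of products of these matrices give every sum over $y$ of a monomial in $p_y$, $F[\cdot,y]$ and the $T_j[\cdot,y]$. These power sums generate the polynomials invariant under permutations of $y$ [23]. Hence $H\in\mathcal O$. ∎

### Proof for Theorem 1

Condition on all true labels. The predictions are then independent, and the algorithm uses each of them at most once. For examples with labels $y_1,\dots,y_L$, the Leibniz formula shows that the sign of peer $j$'s predictions has expectation $\det T_j\cdot\operatorname{sgn}(y_1,\dots,y_L)$.

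Hence $\Lambda_s$ has conditional mean $\det T_1\det T_2$ if the labels of $z_s$ are distinct and both $x_{s-1}$ and $x_s$ carry the missing label. Otherwise its conditional mean is zero. Given the label of $x_0$, the first case holds for all $s$ with probability $((L-1)!\prod_yp_y)^n$, whatever that label is. Therefore
$$U=\Big((L-1)!\,\det T_1\det T_2\prod_yp_y\Big)^n\,\mathbb P(f=\hat Y),$$
where $\hat Y$ is the plurality of $v=(n+1)(m-2)$ conditionally independent votes on $Y$. Each vote is correct with probability at least $(1+\gamma)/2$. The Chernoff bound gives $\mathbb P(\hat Y\ne Y)\le(1-\gamma^2)^{v/2}$, and this bounds $|\mathbb P(f=\hat Y)-\operatorname{acc}|$. ∎

### Proof for Lemma 2

Write $a\lesssim b$ if $a\le(N/\beta)^Ab$ for some $A$ depending only on $L$. Since $\beta\le1/9$, this notation absorbs constants. We may assume that $\varepsilon$ is below any fixed power of $\beta/N$, as otherwise the claim is trivial. We may also assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit.

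Let $M=\max_B|G|$. By F1, $|G|\ge M/2$ on a ball of radius $\beta/(4N^2)$ inside $B$, so $M\lesssim\|G\|_B$. Fix a point of $B$ and let $\bar C$ be its joint matrix. Iterating F1 in Taylor's formula, and using $p_y\ge\beta$, gives $|G|\le3M$ whenever $|C-\bar C|\le\beta^2/N^2$.

Fix $k\ne l$ and a vector $v$ with $v_k=v_l=1$ and all other entries in $[0,1/2]$. Put
$$W=(e_l-e_k)v^\top,\qquad r=\frac{\beta^2}{10LN^2},\qquad\phi(u)=U(\bar C+uW)\quad(|u|\le r).$$
Let $\phi$ attain its minimum at $u_0$ and its maximum at $u_1$, and let $\omega=\phi(u_1)-\phi(u_0)$. By F1,
$$|\phi'|\le N^2\omega/(2r).\tag{6}$$
We claim that $\omega\lesssim\varepsilon M$. Assume $\omega>0$. Exchanging $k$ and $l$ if necessary, assume $\Delta=u_1-u_0>0$.

Set $s=\varepsilon N^2/r\le1$, $q=\Delta(v+se_k)$ and $C_0=\bar C+u_0W$. Define a view with values $0,1,\dots,L$ through its joint probabilities with $Y$. Value $0$ has the vector $q$. Value $k$ has row $k$ of $C_0$ minus $q$. Every other value $y$ has row $y$ of $C_0$.

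The entries of $q$ are at most $4r$. So these probabilities are nonnegative, and at each value $y\ge1$ the label $y$ leads by at least $\beta/2$. The Bayes classifier sends $0$ to $k$ and each $y\ge1$ to $y$. Its joint matrix is $C_0$.

A best response exists by compactness, and it loses at most $\varepsilon$ in accuracy. At values $y\ge1$ it therefore deviates with probability at most $2\varepsilon/\beta$. If it outputs $y$ with probability $\lambda_y$ at value $0$, then
$$u:=\Delta\lambda_l\le\varepsilon/s=r/N^2,\qquad\Delta\sum_{y\ne k,l}\lambda_y\le2\varepsilon .$$
Its joint matrix is thus at distance $\lesssim\varepsilon$ from $\bar C+(u_0+u)W$.

The classifier that sends $0$ to $l$ and otherwise follows Bayes has its joint matrix at distance $\lesssim\varepsilon$ from $\bar C+u_1W$. It earns no more than the best response. All these matrices lie within $\beta^2/N^2$ of $\bar C$, so $\phi(u_1)-\phi(u_0+u)\lesssim\varepsilon M$. By (6), the left side is at least $\omega/2$. This proves the claim, and (6) then gives
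$$|\langle G,W\rangle|=|\phi'(0)|\lesssim\varepsilon M .$$

It remains to check that the matrices $W$ span the orthogonal complement of $\bar I$ in $\mathcal Z$. They lie in it because they have trace zero. Suppose $R\in\mathcal Z$ is orthogonal to all of them. Then its rows satisfy $R_k-R_l=\mu_{kl}(e_k-e_l)$ for scalars $\mu_{kl}$. Summing around triples of labels shows that all $\mu_{kl}$ are equal, so $R\in\mathbb R\bar I$.

A fixed basis among the $W$ now gives $\operatorname{dist}(G,\mathbb R\bar I)\lesssim\varepsilon M\lesssim\varepsilon\|G\|_B$ at every point of $B$. ∎

### Proof for Theorem 2: upper bound

**Step 1: separating the labels.** We seek polynomials $b_1,\dots,b_L$ of degree at most $d$ such that every probability vector $x$ with $x_y\ge(1+\gamma)/2$ satisfies
$$b_y(x)>0,\qquad|b_k(x)|\le\lambda b_y(x)\quad(k\ne y).\tag{7}$$
The choice $b_k=x_k^d$ gives $\lambda=(\frac{1-\gamma}{1+\gamma})^d$.

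For a second choice, take the numbers $\xi_i$ from F3, and let $\Xi$ be the list $\xi_1,\dots,\xi_n,\gamma\xi_1,\dots,\gamma\xi_n$. Each ratio $|u-\xi|/(u+\xi)$ is at most one for $u>0$. Hence
$$\prod_{\xi\in\Xi}\frac{|u-\xi|}{u+\xi}\le\lambda:=2e^{-n\kappa/2}\qquad(\gamma^2\le u\le1).$$
Put $u_k=x_k-\sum_lx_l^2$ and $b_k=\prod_{\xi\in\Xi}x_k(u_k+\xi)$. This has degree $d=6n$. For $k\ne y$ we have $x_k\le1-x_y\le1/2$, so
$$1\ge-u_k\ge x_y^2-x_k(1-x_k)\ge x_y(2x_y-1)\ge\gamma^2 .$$
Since $\sum_kx_ku_k=0$, we also have $x_k|u_k|\le x_yu_y$. Thus $b_y>0$ and
$$|b_k|\le\lambda\prod_{\xi\in\Xi}(x_k|u_k|+x_k\xi)\le\lambda b_y,$$
which is (7).

For either choice, with $d$ large enough that $\lambda\le1$, define
$$w(\theta)=\prod_{j\ge3}\prod_yb_y(T_j[\cdot,y]).$$
A nontrivial permutation moves at least two labels. So (2) holds with $\rho=\lambda^{2(m-2)}$.

**Step 2: using $Ld+O(1)$ examples.** Let $\Omega=[L]^{m-2}$, and let $\tau^y=\bigotimes_{j\ge3}T_j[\cdot,y]\in\mathbb R^\Omega$. Regarding the entries of $\tau^1,\dots,\tau^L$ as free variables, let $R_d$ be the space of polynomials homogeneous of degree $d$ in each $\tau^y$. Homogenizing the $b_k$ with $\sum_lx_l=1$ shows that $w$ is represented by an element of $R_d$.

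Let $\chi_\alpha\in R_1$ be the coefficients of $\prod_y\langle z,\tau^y\rangle$ as a polynomial in $z$. They are invariant. Over $\mathbb C$ they all vanish only if some $\tau^y=0$, and then every monomial of $R_1$ vanishes. By the Nullstellensatz there is an $r$ such that the $r$-th power of every monomial of $R_1$ lies in the ideal generated by the $\chi_\alpha$.

For $d>d_0:=r|\Omega|$, every monomial of $R_d$ is divisible by one of these powers. Taking homogeneous components gives $R_d=\sum_\alpha\chi_\alpha R_{d-1}$. By induction,
$$w=\sum_\mu h_\mu\mu,\qquad\text{and so}\qquad H_w=\sum_\mu h_\mu H_\mu .$$
Here $\mu$ ranges over the monomials of $R_{d_0}$, and $h_\mu$ is a form of degree $d-d_0$ in the $\chi_\alpha$.

Apply Lemma 1 to the finitely many $H_\mu$. We obtain one positive factor $c$ and one $N_0=N_0(L,m)$ such that every $cH_\mu$ has degree at most $N_0$ in $P$.

Let $M^\omega[k,l]=\mathbb P(g_1=k,\ g_2=l,\ (g_3,\dots,g_m)=\omega)$. Then
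$$\det\Big(\sum_\omega z_\omega M^\omega\Big)=\det M_{12}\prod_y\langle z,\tau^y\rangle,$$
so each $\chi_\alpha\det M_{12}$ has degree $L$ in $P$. It follows that $c(\det M_{12})^{d-d_0}H_w$ has degree at most $Ld+N_0$ in $P$.

The factor multiplying $H_w$ is positive on $\mathcal E_\gamma$ and does not depend on $f$. Thus $Ld+N_0$ examples reward accuracy up to $2L!\lambda^{2(m-2)}$. The two choices in Step 1 give the two upper bounds. ∎

### Proof for Theorem 2: lower bound

Fix a small $\alpha>0$. Implied constants may depend on $L,m,\gamma,\alpha$. Let $S$ be $\varepsilon$-truthful with $\varepsilon<1$. Since a score may ignore examples, we may assume that $N$ exceeds any given constant.

**Step 1: a family of environments.** Group the labels into $h=\lfloor L/2\rfloor$ pairs, with possibly one label left over. For $t\in[-1,1]^h$, give every peer the block diagonal matrix $T(t)$ whose block on pair $i$ is
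$$\frac12\begin{pmatrix}1+t_i&1-t_i\\1-t_i&1+t_i\end{pmatrix}.$$
A leftover label is always recognized.

For $a\in[1,2N]^h$, give weight $a_i$ to both labels of pair $i$ and weight 1 to a leftover label. Divide by the total weight $s(a)$ to obtain the prior. Let
$$F(t)=(1-N^{-2})T(t)+N^{-2}J/L,$$
and let $B_0$ be the ball of radius $\beta=N^{-5}$ about zero in $\mathcal Z$.

If $t\in[\gamma,1]^h$, the environment lies in $\mathcal E_\gamma$ and all of $F(t)+B_0$ is $\beta$-decisive. Indeed, the priors are $\Omega(1/N)$, so all entries of $C$ are $\Omega(N^{-3})$. Each diagonal entry exceeds its partner in the same row by $\Omega(1/N)$, and entries outside the blocks are $O(N^{-2})$.

Define $\Gamma(a,t)\in L^2(B_0;\mathcal Z)$ to be the function $Z\mapsto s(a)^{N-1}G(\theta,F(t)+Z)$. Expand (3) according to the labels of the other $N-1$ examples, and let $n_i$ count those in pair $i$. Each example carries $m+1$ predictions, so
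$$\Gamma(a,t)=\sum_{|n|<N}a^n\Gamma_n(t),\qquad\deg_{t_i}\Gamma_n\le(m+1)(n_i+1).$$

**Step 2: some pair effectively receives only $N/h$ examples.** Set
$$\Phi(a)=\max_n\ a^n\max_{t\in[-1,1]^h}\|\Gamma_n(t)\|>0 .$$
Raise the coordinates of $a$ from 1 to $N$ one at a time. In total, $\Phi$ grows by a factor of at most $N^N$. So at some point $\bar a\in\{1,N\}^h$, raising the next coordinate $i$ multiplies $\Phi$ by at most $N^{N/h}$. Consequently, for all $n$,
$$\bar a^n\max_t\|\Gamma_n(t)\|\le N^{N/h-n_i}\Phi(\bar a).\tag{8}$$
Let $\tilde\Gamma$ consist of the terms of $\Gamma$ with $n_i\le(1+\alpha)N/h$. Its degree in $t_i$ is at most
$$d=\big\lfloor(m+1)\big((1+\alpha)N/h+1\big)\big\rfloor .$$

For $|x|\le1-\alpha$, let $\|\cdot\|_x$ be the root mean square over $Z\in B_0$ and over the box
$$a_l\in[\bar a_l,2\bar a_l]\ \text{ for all }l,\qquad t_l\in[\gamma,1]\ \text{ for }l\ne i,\qquad|t_i-x|\le\alpha .$$
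By (8), $\|\Gamma-\tilde\Gamma\|_x\le e^{O(N)}N^{-\alpha N/h}\Phi(\bar a)$. Applying F2 in the variables $a_l/\bar a_l$ and $t_l$ gives $\|\Gamma\|_x\ge e^{-O(N)}\Phi(\bar a)$. Hence, uniformly in $x$,
$$\|\Gamma-\tilde\Gamma\|_x\le\zeta\|\Gamma\|_x,\qquad\zeta=e^{-\Omega(N\log N)}.\tag{9}$$

**Step 3: a rational function.** Let $\sigma$ exchange the two labels of pair $i$. Define
$$A_+(x)=\|\operatorname{dist}(\tilde\Gamma,\mathbb R\bar I)\|_x^2,\qquad A_-(x)=\|\operatorname{dist}(\tilde\Gamma,\mathbb R\bar I^\sigma)\|_x^2 .$$
The squared distance to a subspace is a quadratic form, so both are polynomials in $x$ of degree at most $2d$.

For $x\in[\gamma+\alpha,1-\alpha]$, Lemma 2 and (9) give
$$\sqrt{A_+(x)}\le\delta\|\Gamma\|_x,\qquad\delta=N^{O(1)}\varepsilon+\zeta .$$
If $\delta>c_L/4$, then $\log(1/\varepsilon)=O(\log N)$ and (10) below holds. Otherwise (5) and (9) give $\sqrt{A_-(x)}\ge c_L\|\Gamma\|_x/2$. So $A_+/A_-\le(2\delta/c_L)^2$ on this interval.

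Relabeling by $\sigma$ changes the sign of $t_i$ and preserves both the prior and $B_0$. By (4), the same argument gives $A_-/A_+\le(2\delta/c_L)^2$ on the reflected interval.

Put $\gamma'=(\gamma+\alpha)/(1-\alpha)$. Rescaling $x$ and applying F3 to $A_+/A_-$ yields
$$e^{-2d\kappa(\gamma')}\le Z_{2d}(\gamma')\le(2\delta/c_L)^4 .$$
Since $d=O(N)$, the term $\zeta$ in $\delta$ is negligible. Therefore
$$\log(1/\varepsilon)\le\frac{(1+\alpha)(m+1)\kappa(\gamma')}{2h}\,N+O(\log N).\tag{10}$$
Let $\varepsilon\to0$, and then let $\alpha\to0$. ∎

### Proof for Theorem 3

If $\theta$ and a nontrivial relabeling of it both lie in $\mathcal E$, then both lie in the core. So the four cases are exclusive and exhaustive.

**Upper bounds.** Let $h$ be the sum of the squares of finitely many equations defining $\overline{\mathcal E}$, and put
$$w_0(\theta)=\prod_{\sigma\ne\mathrm{id}}h(\theta^\sigma)\ge0 .$$
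For $\theta\in\mathcal E$ and $\sigma\ne\mathrm{id}$, the product $w_0(\theta^\sigma)$ contains the factor $h(\theta)=0$. Also $w_0>0$ on $\mathcal E\setminus\mathcal E'$. In case 1 we therefore have $H_{w_0}=w_0\operatorname{acc}$ on $\mathcal E$, and Lemma 1 supplies the score.

For case 2, we claim that for every $\rho>0$ some $w$ satisfies (2) with strict inequalities, with degree bounded independently of $\rho$. We induct on the number of steps in which $\mathcal E,\mathcal E',\dots$ reaches the empty set, for which the claim is vacuous.

Suppose $w'$ works on $\mathcal E'$. Then it works on an open neighborhood $O$ of $\mathcal E'$. For $t>0$, adding $tw_0$ does not decrease the value at any $\theta\in\mathcal E$ and does not change the values at its relabelings. So $w'+tw_0$ still works on $\mathcal E\cap O$. On the compact set $\mathcal E\setminus O$, the polynomial $w_0$ is bounded away from zero, so $w'+tw_0$ works there for large $t$. This proves the claim.

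The resulting $H_w$ lie in one finite-dimensional space of invariants. Applying Lemma 1 to a basis bounds the sample size independently of $\rho$.

In case 3, the upper bound follows from Theorem 4 with $\delta=0$.

**Lower bounds.** By compactness, all priors in $\mathcal E$ are at least some $p_0>0$. So for a small fixed $\beta$ there is a ball $B$ of radius $\beta$, close to $I$, that is $\beta$-decisive for all $\theta\in\mathcal E$. Let $\Pi$ be the orthogonal projection onto $\bar I^\perp$.

Suppose $S$ is $0$-truthful. By Lemma 2, the polynomial $\Pi G$ vanishes on $\mathcal E\times B$. It therefore vanishes for all $\theta\in\overline{\mathcal E}$ and all $F$. At any $\theta\in\mathcal E'$, (4) and (5) then force $G(\theta,\cdot)\equiv0$, which is impossible. Thus $N_{\mathcal E}(0)=\infty$ outside case 1.

Now suppose the core $Q$ is nonempty and $S$ is $\varepsilon$-truthful with $\varepsilon<1$. Let $\theta_0$ maximize $\|G(\theta,\cdot)\|_B$ over $Q$, and call the maximum $M>0$. Lemma 2 gives $\|\Pi G(\theta,\cdot)\|_B\le N^{O(1)}\varepsilon M$ on $Q$, where we assume $N\ge2$.

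By the definition of the core, $\theta_0^\sigma\in\overline Q$ for some $\sigma\ne\mathrm{id}$. Apply F4 with the compact set $\overline Q\cap\bigcup_\tau Q^\tau$, and then use F2 to pass from $B$ to $B^\sigma$. We obtain
$$\|\Pi G(\theta_0^\sigma,\cdot)\|_{B^\sigma}\le e^{O(N)}\varepsilon M .$$
By (4), the left side equals $\|\operatorname{dist}(G(\theta_0,\cdot),\mathbb R\bar I^{\sigma^{-1}})\|_B$. So (5) gives $c_LM\le e^{O(N)}\varepsilon M$, and $N=\Omega(\log(1/\varepsilon))$.

In case 4, take $\theta,\theta^\sigma\in\mathcal E$ with $\sigma\ne\mathrm{id}$, and let the view be $Y$. Every confusion matrix is then available to the agent. If $F$ maximizes $U(\theta,\cdot)$, then $F^\sigma$ maximizes $U(\theta^\sigma,\cdot)$. Choose $k$ with $y=\sigma(k)\ne k$. Truthfulness requires both $F[y,y]$ and $F[k,y]$ to be at least $1-\varepsilon/p_0$. Their sum is at most one, so $\varepsilon\ge p_0/2$. ∎

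### Proof for Theorem 4

**Step 1: accuracy is holomorphic in $P$.** Let $\mathcal P\subset\mathbb R^D$, with $D=L^{m+1}$, be the compact set of laws (1) with $\theta\in\mathcal E$. The compact sets $\mathcal E$ and $\bigcup_{\sigma\ne\mathrm{id}}\mathcal E^\sigma$ are disjoint. By the Stone–Weierstrass theorem, some polynomial $w$ is within $1/4$ of 1 on the first set and within $1/4$ of 0 on the second. For $\theta\in\mathcal E$,
$$\operatorname{acc}(\theta,F)=\frac1{2\pi i}\oint_{|z-1|=1/2}\ \sum_\sigma\frac{\operatorname{acc}(\theta^\sigma,F^\sigma)}{z-w(\theta^\sigma)}\,dz .$$
Put the sum over the common denominator $\prod_\sigma(z-w(\theta^\sigma))$. The coefficients of the numerator and denominator are invariant. By Lemma 1 they are rational functions of $P$ with no poles on $\mathcal P$.

The denominator does not vanish on the circle. So for some $r\in(0,1)$, the integral defines a holomorphic function $\psi$ on the complex $4r$-neighborhood of $\mathcal P$ in the maximum norm. It is bounded by some $M$, real at real points, and equal to accuracy on $\mathcal P$.

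**Step 2: the score.** Split the examples into two halves of size $n=\lfloor N/2\rfloor$, with empirical laws $\hat P$ and $\hat P'$. Fix small constants $\eta<r/2$ and $b<1$, and put $d=\lfloor b\eta^2n\rfloor$. Distances below are in $\ell_1$.

If $\hat P$ is farther than $2\eta$ from $\mathcal P$, pay zero. Otherwise expand $\psi(\hat P+x)=\sum_\alpha\psi_\alpha x^\alpha$, where $|\psi_\alpha|\le Mr^{-|\alpha|}$ by Cauchy's estimate. For the $s$-th example in the second half, let $v_s$ be the indicator vector of its predictions minus $\hat P$. For $|\alpha|=j\le d$, define
$$u_\alpha=\frac{\alpha!\,(n-j)!}{n!}\,[z^\alpha]\prod_{s=1}^n\big(1+\langle z,v_s\rangle\big).$$
This is an average of products of coordinates of distinct $v_s$. Hence $|u_\alpha|\le1$ and $\mathbb E[u_\alpha\mid\hat P]=(P-\hat P)^\alpha$. Let $\tilde S=\sum_{|\alpha|\le d}\psi_\alpha u_\alpha$, and let $S$ be $\tilde S$ clipped to $[-1,2]$.

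**Step 3: clipping is rare.** Suppose $\|\hat P'-\hat P\|_1\le2\eta$. Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, the product above has modulus at most $\exp(2n\eta R+2nR^2)$ when all $|z_i|=R$. For $1\le j\le d$, take $R=j/(n\eta)$. Cauchy's estimate gives
$$|u_\alpha|\le(j/n)^jR^{-j}e^{4j}=(e^4\eta)^j .$$
For small $\eta$ we therefore have $|\tilde S-\psi(\hat P)|\le M\sum_{j\ge1}(De^4\eta/r)^j\le1/2$. We also have $\psi(\hat P)\in[-1/2,3/2]$. So no clipping occurs.

**Step 4: the bias.** Suppose $2\delta\le\eta$, so that $P$ is within $\eta$ of $\mathcal P$. By Hoeffding's inequality, each empirical law is within $\eta$ of $P$ except with probability $2^De^{-\eta^2n/2}$.

When $\hat P$ is this close, $\mathbb E[\tilde S\mid\hat P]$ is a Taylor polynomial that is within $M2^{-d}$ of $\psi(P)$. By Step 3, $S=\tilde S$ unless $\hat P'$ is exceptional, and in any case $|\tilde S|\le M(d+1)(D/r)^d$. For small $b$, the exceptional events therefore contribute $e^{-\Omega(N)}$. Hence $|\mathbb E[S]-\psi(P)|\le e^{-cN}$ for large $N$.

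Finally, $\psi$ is Lipschitz near $\mathcal P$ by Cauchy's estimate, and accuracy changes by at most $\delta$ between the two laws. So $|\psi(P)-\operatorname{acc}(f)|\le A\delta$. If $2\delta>\eta$, the theorem holds trivially once $A\ge4/\eta$. ∎
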